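\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\un}{\mathbf{1}}
\newcommand{\fag}{\widehat f^{\,\mathrm{ag}}}
\newcommand{\fcv}{\widehat f^{\,\mathrm{cv}}}
\newcommand{\fho}[1]{\widehat f^{\,\mathrm{ho}}_{#1}}
\newcommand{\Rh}{\widehat{\mathcal R}}
\newcommand{\lZ}{\ell_Z}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\med}{median}

\title{Cross-validation provably improved by aggregation:\\
a jury theorem for Agghoo}
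\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aggregated hold-out (Agghoo) tunes a learning rule on $V$ splits of the data
and lets the selected classifiers vote.
In experiments with decision trees it does much better than cross-validation,
but the known guarantee in binary classification only says that it is at most
twice as bad as the hold-out.
We prove the improvement for pruned CART, with binary features that are
independent given a latent variable.
Trees grown on random subsamples containing any fixed fraction of the data,
even $99\%$, asymptotically never test the same redundant feature at a new point.
They vote like the independent jurors of Condorcet's theorem.
This yields an oracle inequality in which the oracle risk is raised to the power
$\lceil V/2\rceil$, and rates of convergence that no tree with $n$ leaves can reach.
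With many weak features, we compute the limiting risk of Agghoo exactly.
For balanced classes, three splits already beat cross-validation and the oracle,
and the risk of Agghoo can be close to $0$ while theirs is close to $1/2$.
For unbalanced classes, the same formula shows that the known factor $2$
cannot be improved.
\end{abstract}

\section{Introduction}

A classification tree has to be pruned, and the amount of pruning has to be
learned from data.
Since \citet{BFOS}, the standard tool for this has been cross-validation (CV),
which averages risk estimates over several splits of the data and then keeps
one tree; see \citet{AC} for a survey of CV.

Aggregated hold-out (Agghoo), studied by \citet{MAL17}, makes another use of the
same computations.
It keeps the tree selected on each split and takes a majority vote.
In their experiments, Agghoo is clearly more accurate than CV, most of all for CART.
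Their theory gives no improvement at all: in binary classification, it bounds
the excess risk of Agghoo by \emph{twice} that of a single hold-out.
They leave open the problem of proving that Agghoo can improve on CV.

\medbreak

Later oracle inequalities for Agghoo \citep{MAL21,Mai22} are also deduced from
inequalities for the hold-out, so they cannot show a gain.
The closest result is in the thesis of \citet{Mai20}, where Agghoo is shown to
beat the best estimator of the collection in least-squares density estimation
with Fourier series.
There the loss is quadratic, the candidates are linear, and they are combined by
averaging, which cannot hurt.
A vote under the 0--1 loss can hurt, and whether it helps depends on the joint
distribution of the voters.

The same difficulty is familiar for bagging \citep{Bre96}.
A vote of independent jurors, each better than chance, is better than any of them
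when they are equally competent \citep{Con}, and \citet{Bre01} bounds the risk of
a forest in terms of the correlation of its trees.
What has been missing is a proof that greedy trees built from mostly the same
observations are close to independent.
Gains are known for stumps \citep{BY}, for nearest neighbors with vanishing
subsampling fractions \citep{HS,BDL}, and for trees whose partitions do not depend
on the data \citep{AG,MGS,MFL}.
For the actual CART criterion, the guarantees of \citet{SBV} and \citet{KT} on
forests are inherited from single trees, although single trees are known to be
inefficient for additive signals \citep{TAY}.
\citet{KT} point out that the benefit of bagging remains largely unexplained.

\paragraph{Contributions}
This paper solves the problem of \citet{MAL17} for the loss and the algorithm for
which they observed the largest gain: the 0--1 loss, and fully grown CART trees
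with cost-complexity pruning.
There is no feature subsampling, the training fraction is any constant
$\tau\in(0,1)$, and the number $V$ of splits can be as small as $3$.
The features are binary and independent given a latent variable.

Theorem~\ref{thm.jury} is a non-asymptotic jury theorem.
Call a feature redundant if many other features have nearly the same conditional
distribution.
Given the data, the latent variable and the non-redundant features,
the $V$ votes are almost independent.
Theorem~\ref{thm.oracle} turns this into an oracle inequality where the oracle
risk appears \emph{to the power} $\lceil V/2\rceil$.
Theorem~\ref{thm.rates} shows that Agghoo can thereby multiply the exponent of the
rate of convergence by almost $\lceil V/2\rceil$, compared with the best tree
having at most $n$ leaves.

Theorem~\ref{thm.exact} gives the exact limiting risk when there are $n^a$ weak
features, whose strengths may all be different.
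The trees then behave like a Gaussian jury with correlation $(1-2a)_+$.
For balanced classes and every $a>0$, Agghoo is strictly better than CV and than
the oracle.
The gap can be as large as conceivable, with risks near $0$ and near $1/2$.
For unbalanced classes, Agghoo can be almost twice as bad as the hold-out, so the
bound of \citet{MAL17} is sharp for CART itself (Corollary~\ref{cor.main}).

The main tool is hypercontractivity.
Its use for sums of small influences goes back to \citet{KKL} and \citet{BKS}.
We borrow from \citet{Cha} the idea of using it to show that the solutions of two
slightly different random optimization problems hardly overlap.
That redundant features make sparse rules unstable was observed by \citet{XCM}.
Here we resample observations but apply hypercontractivity to \emph{one column} of
the data matrix at a time.
Greediness ensures that a redundant column is unlikely to be selected even when
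all the other columns are known.

\section{Setting and definitions}

\subsection{Supervised classification with a latent variable}

The sample $D_n=(X_i,Y_i)_{1\le i\le n}$ consists of independent copies of
$(X,Y)\in\{-1,1\}^d\times\{-1,1\}$, and $(X,Y)$ also denotes an independent test point.
The coordinates $X^{(1)},\dots,X^{(d)}$ are called features.
The risk of a classifier $f$ is $R(f)=\bP(f(X)\ne Y)$, and $f^*$ is a Bayes classifier.
We write $L=\log(2dn)$ and $\sign(0)=1$, and $\Phi$ is the standard normal
distribution function.

We assume that there are $\kappa\in(0,1/2]$ and an unobserved variable $Z$, with
values in any measurable space, such that
\begin{equation}\label{LV}\tag{LV}
\begin{gathered}
X^{(1)},\dots,X^{(d)},Y\ \text{are independent given } Z,\\
\pi_j(z):=\bP(X^{(j)}=1\mid Z=z)\in[\kappa,1-\kappa]\quad\text{for all } j,z .
\end{gathered}
\end{equation}
This covers naive Bayes models ($Z=Y$) and mixtures of them.
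It also covers any labelled binary vector $Z$ whose coordinates are observed after
independent flips of probability $\kappa$.

\begin{definition}
Two distinct features $i,j$ are \emph{$m$-twins} if
$\sup_z|\pi_i(z)-\pi_j(z)|\le m^{-1/2}$.
For an integer $K\in[1,n]$, let $I_K$ be the set of features that have fewer than
$K$ $n$-twins. The other features are called \emph{redundant}.
\end{definition}

Twins are not copies of each other.
They are conditionally independent measurements, whose qualities cannot be reliably
ranked with $m$ observations.

\subsection{CART and its pruning by cross-validation}

A \emph{cell} of depth $l$ is a subset of $\{-1,1\}^d$ obtained by fixing $l$ features.
A \emph{tree} partitions $\{-1,1\}^d$ recursively, each internal node being a cell
that is split by testing a new feature.
It is \emph{complete of depth $k$} if all its leaves have depth $k$.
Let $\bT_n$ be the set of classifiers that are constant on the leaves of some tree
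with at most $n$ leaves.

Let $T\subset\{1,\dots,n\}$ and $D_n^T=(X_i,Y_i)_{i\in T}$.
The \emph{size} of a cell $\nu$ is the number of $i\in T$ with $X_i\in\nu$.
The \emph{score} of feature $j$ at $\nu$ is
\[
\Gamma_j(\nu)=\frac{\widehat{\mathrm{Cov}}_\nu(X^{(j)},Y)^2}
{\widehat{\mathrm{Var}}_\nu(X^{(j)})}\ ,
\]
where the empirical moments are computed on these points.
This is twice the decrease of the Gini index.
We set $\Gamma_j(\nu)=-\infty$ if the feature or the label is constant on these points.
The fully grown CART tree $\widehat t_T$ splits each node on the feature with the
highest score, and stops when all scores are $-\infty$.
It has at most $|T|$ leaves.
Ties are broken according to an order on the features.
Unless stated otherwise, this order is drawn uniformly and independently for each tree.

For $\alpha>0$, the classifier $G_\alpha(D_n^T)$ is given by the smallest pruned
subtree of $\widehat t_T$ that minimizes
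\[
\Rh_T+\alpha\times(\text{number of leaves}),
\]
where leaves are labelled by majority and $\Rh_T$ is the error rate on $D_n^T$.
These subtrees are nested \citep[Chapter~10]{BFOS}, so at most $n$ classifiers
appear as $\alpha$ varies.
The \emph{hold-out classifier} $\fho{T}$ is any of them with the smallest error
rate on $D_n^{T^c}$.

The \emph{cross-validation classifier} is $\fcv=G_{\widehat\alpha}(D_n)$, where
$\widehat\alpha$ minimizes a validation error averaged over several splits.
We shall only use the fact that $\fcv\in\bT_n$.
Our lower bounds therefore apply to every variant of CV, to the oracle choice of
$\alpha$, and to trees that are not greedy.

\subsection{Aggregated hold-out (Agghoo)}

Given training sets $T_1,\dots,T_V$, the Agghoo classifier of \citet{MAL17} is
\[
\fag(x)=\sign\Bigl(\sum_{v=1}^V\fho{T_v}(x)\Bigr).
\]
Each voter depends on all $n$ observations, through either training or validation.
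We denote by $\cD$ the sample together with the training sets and the tie-breaking orders.

\section{Theoretical guarantees}

Fix $\tau\in(0,1)$. Throughout the paper, the training sets satisfy
\begin{gather}
(T_1,\dots,T_V)\text{ is independent of the data},\quad
|T_v|=n-p=\lfloor\tau n\rfloor\ge1, \tag{H1}\label{H1}\\
\bP(A\subset T_w\mid T_v)\le\tau^{|A|}
\quad\text{for all } v\ne w \text{ and } A\subset T_v . \tag{H2}\label{H2}
\end{gather}
Here the data include the latent variables.
Both conditions hold for independent uniform training sets (Monte-Carlo splits),
and for $V$-fold splits from a random partition, with $\tau=1-1/V$.
Let $\theta\in(0,1)$ be the solution of
\begin{equation}\label{eq.theta}
\kappa^{\theta}\,\frac{1-\theta}{1+\theta}=\tau .
\end{equation}

\paragraph{General bound}
The first result describes the joint distribution of the votes.

\begin{theorem}\label{thm.jury}
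Assume \eqref{LV}, let $1\le K\le n$, and set $W=(Z,(X^{(j)})_{j\in I_K})$.
For each $v$, let $h_v$ be a classifier that is constant on the leaves of
$\widehat t_{T_v}$ and otherwise depends arbitrarily on $\cD$, for instance
$h_v=\fho{T_v}$.
Let $\mathrm{TV}$ be the total variation distance between the conditional law of
$(h_1(X),\dots,h_V(X))$ given $(\cD,W)$ and the product of its marginals. Then
\[
\bE[\mathrm{TV}]\le\Delta:=C\,V^2\log^2(2dn)\,K^{-\theta/4},
\]
where $C$ depends only on $\kappa$.
\end{theorem}

The proof is in Appendix~\ref{app.jury}.
It shows that two trees are unlikely to test a common redundant feature on the way
from the root to the leaf of $X$.
When $V$ is fixed and $K$ and $d$ are powers of $n$, the bound $\Delta$ decreases
polynomially for every $\tau<1$.

The independence does not come from random tie-breaking.
The proof gives the same bound for a deterministic order, if nodes of size less than
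$K$ are left unsplit.

\paragraph{Oracle inequality}
Suppose now that $Z$ takes finitely many values, and that for some $\omega>0$
\begin{equation}\label{MA}\tag{M}
\bP(Z=z)\,\bigl|\bE[Y\mid Z=z]\bigr|\ge\omega\quad\text{for all } z .
\end{equation}
This is a margin condition on the latent variable.
Let $y^*(z)=\sign\bE[Y\mid Z=z]$ and
\[
\lZ(f)=R(f)-\bP(Y\ne y^*(Z)).
\]
This is the excess risk over a classifier that observes $Z$, so
$\lZ(f)\ge R(f)-R(f^*)$.

\begin{theorem}\label{thm.oracle}
Assume \eqref{LV} and \eqref{MA}, let $1\le K\le n$ and $r=\lceil V/2\rceil$. Then
\[
\bE\bigl[\lZ(\fag)\bigr]\le
\Bigl(\frac{4}{\omega\kappa^{|I_K|}}\Bigr)^{r}\,
\bE\Bigl[\Bigl(3\inf_{\alpha>0}\lZ\bigl(G_\alpha(D_n^{T_1})\bigr)
+\frac{26\,V\log n}{\omega p}\Bigr)^{r}\Bigr]+\Delta .
\]
\end{theorem}

The proof is in Appendix~\ref{app.oracle}.
The bound is useful when all but a few features are redundant.
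In \citet[Theorem~3.2]{MAL17}, the oracle term has exponent $1$, whatever $V$ is.
Here, three splits square it.
A procedure that selects one of the classifiers $G_\alpha(D_n^{T_1})$ can never
go below the oracle term itself.

\paragraph{Rates of convergence}
To compare Agghoo with CV, we need a model in which the risk of the best tree can
be computed. From now on, we consider the naive Bayes model
\begin{equation}\label{NB}\tag{NB}
\begin{gathered}
\bP(Y=y)=\frac{e^{by}}{e^b+e^{-b}},\qquad
X^{(1)},\dots,X^{(d)}\text{ independent given }Y,\\
\bE[X^{(j)}\mid Y]=\mu_jY,\qquad \tfrac12\ge\mu_1\ge\dots\ge\mu_d\ge0 .
\end{gathered}
\end{equation}
It satisfies \eqref{LV} with $Z=Y$ and $\kappa=1/4$, and $\theta$ refers to this
value of $\kappa$.
Taking the strengths $\mu_j$ nonnegative and sorted loses no generality, since the
scores do not depend on the signs or the names of the features.

\begin{theorem}\label{thm.rates}
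Assume \eqref{NB} with $b=0$, $d=n$ and $\mu_1=\dots=\mu_d=\mu\in(0,1/4)$.
Let $\lambda=-\frac12\log_2(1-\mu^2)$. As $n\to\infty$ with $\mu,\tau,V$ fixed,
\[
R(\fcv)\ge\inf_{f\in\bT_n}R(f)\ge n^{-\lambda-o(1)},
\]
whereas
\[
\bE[R(\fag)]\le n^{-(1-4\mu)\lceil V/2\rceil\lambda+o(1)}+n^{-\theta/4+o(1)} .
\]
\end{theorem}

The proof is in Appendix~\ref{app.rates}.
The Bayes risk is at most $e^{-n\mu^2/2}$, so the same bounds hold for excess risks.
For small $\mu$, the last term is negligible because $\lambda\le\mu^2$.
The exponent of Agghoo is then at least $(1-4\mu)\lceil V/2\rceil$ times that of
any tree in $\bT_n$.

\paragraph{Exact risk with many weak features}
Equal strengths are not needed.
Fix $b\in\mathbb R$, $\sigma>0$ and $a>0$, and let $d$ and the $\mu_j$ depend on
$n$ in such a way that
\begin{equation}\label{WF}\tag{WF}
\begin{gathered}
\mu_1^2\log_2n\to\sigma^2,\qquad \log d\asymp\log n,\qquad
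\max_{j<d}(\mu_j-\mu_{j+1})\le n^{-a+o(1)},\\
\text{and, if } a<1/2,\qquad
\min_{j\le\log_2n}(\mu_j-\mu_{j+1})\ge n^{-a-o(1)} .
\end{gathered}
\end{equation}
The basic example has $s=\lceil n^a\rceil$ informative features with linearly
decreasing strengths, and $d-s\ge0$ noise features:
\[
\mu_j=\frac{\sigma}{\sqrt{\log_2 n}}\Bigl(1-\frac{j-1}{s}\Bigr)_+ .
\]
A tree reads about $\log_2n$ features of a test point, so this is the scale at which
its risk has a nontrivial limit.

Let $N_0,N_1,\dots$ be independent standard normal variables, independent of $Y$.
For odd $V$, define
\begin{equation}\label{eq.J}
\begin{gathered}
\rho=(1-2a)_+ ,\\
J_V=\bP\Bigl(\sigma+\frac{bY}{\sigma}+\sqrt\rho\,N_0
+\sqrt{1-\rho}\,\med(N_1,\dots,N_V)<0\Bigr).
\end{gathered}
\end{equation}
In particular, $J_1=\bE[\Phi(-\sigma-bY/\sigma)]$.

\begin{theorem}\label{thm.exact}
Assume \eqref{NB} and \eqref{WF}. Fix $\tau\in(0,1)$ and an odd $V$.
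The tie-breaking order may be random or deterministic.
Then $R(f^*)\to0$, $\inf_{f\in\bT_n}R(f)\to J_1$, and, in probability,
\[
R(\fho{T_1})\to J_1\qquad\text{and}\qquad R(\fag)\to J_V .
\]
\end{theorem}

The value of $\rho$ has a simple explanation.
A node of depth $l$ contains about $n2^{-l}$ points, so it can detect differences of
order $(2^l/n)^{1/2}$ between strengths.
Down to depth $\rho\log_2n$, this is enough to rank the features, and all the trees
make the same splits.
Below that depth, the jury theorem takes over and they test disjoint sets of features.
Hold-out pruning then makes each juror asymptotically as good as the best tree.
The jurors become fully independent at $a=1/2$, that is, with $\sqrt n$ informative
features.

\begin{corollary}\label{cor.main}
In the setting of Theorem~\ref{thm.exact}, the following holds for every
$\tau\in(0,1)$ and $\eps>0$.
\begin{enumerate}
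\item[(i)] If $|b|<\sigma^2$, then $J_1>J_3>J_5>\cdots$.
Hence, for every $a>0$ and every odd $V\ge3$,
\[
\lim\bE[R(\fag)]<\liminf\bE[R(\fcv)].
\]
\item[(ii)] If $b=0$ and $a\ge1/2$, there are $\sigma$ and $V$ such that
\[
\lim\bE[R(\fag)]\le\eps\qquad\text{and}\qquad
\liminf\bE[R(\fcv)]\ge\tfrac12-\eps .
\]
\item[(iii)] If $a\ge1/2$, there are $\sigma$, $b$ and $V$ such that
\[
\lim\bE[R(\fag)]\ge(2-\eps)\lim\bE[R(\fho{T_1})],
\qquad \lim\bE[R(\fho{T_1})]>0 .
\]
\end{enumerate}
\end{corollary}

Both results are proved in Appendix~\ref{app.exact}.
As an illustration, take $b=0$, $\sigma=1$ and $a\ge1/2$.
In the limit, no tree errs less than $15.9\%$ of the time.
Agghoo errs $6.8\%$, $3.1\%$ and $0.4\%$ of the time with $V=3$, $5$ and $11$.
Since the Bayes risk tends to $0$, part (iii) shows that the constant $2$ of
\citet[Proposition~3.1]{MAL17} is optimal for two classes, both for risks and for
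excess risks.

\section{Discussion}

CV and Agghoo grow the same $V$ trees.
When features are redundant, these trees look at different coordinates of a new point.
CV uses them only to choose the size of one more tree, which again reads about
$\log_2 n$ coordinates.
Agghoo uses what all of them have read, and no choice of $\alpha$ can make up for this.

The limit \eqref{eq.J} agrees with two observations of \citet{MAL17}: a few splits
bring a large gain, and a wide range of values of $\tau$ works well.
It also qualifies their advice to prefer Agghoo.
If $|b|>\sigma^2$, each pruned tree misclassifies most points of the rare class, and
the vote amplifies this error.
It is therefore sensible to look at the validation error within each class before voting.

With random tie-breaking, the proof of Theorem~\ref{thm.jury} uses neither the form
of the Gini score nor the cardinality of the training sets.
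It applies to any split criterion that is a fixed function of the labels and of the
candidate feature within the node, provided that empty children are excluded.
It also applies to Breiman's bagging, with $T_v$ the support of a bootstrap sample and
scores computed with multiplicities.
In that case \eqref{H2} holds with $\tau=3/4$, because multinomial counts are
negatively associated \citep{DR}.

Our results have two limitations.
First, the features are binary, and a gain is proved only when their number grows
with $n$.
The low-dimensional Gaussian experiments of \citet{MAL17} are therefore not covered.
Second, the exponent $\theta/4$ is small, so Theorem~\ref{thm.jury} is not numerically
informative at usual sample sizes.
We do not know whether the term $n^{-\theta/4+o(1)}$ can be removed from
Theorem~\ref{thm.rates}.

\appendix

\section{Proof of Theorem~\ref{thm.jury}}\label{app.jury}

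We use the General Hypercontractivity Theorem of \citet[Chapter~10]{OD}.
Consider a product of finite probability spaces, in each of which every outcome has
probability at least $\kappa$.
Let $f=\sum_Af_A$ be the orthogonal (Hoeffding) decomposition of a function on it,
indexed by sets $A$ of coordinates.
If $q>2$ and $0\le\gamma\le(q-1)^{-1/2}\kappa^{1/2-1/q}$, the theorem states that
\[
\sum_A\gamma^{2|A|}\|f_A\|_2^2\le\|f\|_{q/(q-1)}^2 .
\]
By \eqref{eq.theta}, we may take $q=2/(1-\theta)$ and $\gamma=\sqrt\tau$.
For $0\le f\le1$, this gives
\begin{equation}\label{eq.hyper}
\sum_A\tau^{|A|}\|f_A\|_2^2\le(\bE f)^{1+\theta}.
\end{equation}

The next lemma is the core of the paper.
Its parameter $m$ is needed for Theorem~\ref{thm.exact}.
In this appendix, constants $C$ depend only on $\kappa$.

\begin{lemma}\label{lem.chaos}
Assume \eqref{LV}. Let $1\le K\le n$, $m\ge1$ and $v\ne w$.
Call a cell \emph{admissible} if its size with respect to $T_v$ is at most $m$ and,
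when the tie-breaking order is deterministic, at least $K$.
Let $S$ be the set of features that have at least $K$ $m$-twins and are tested at an
admissible node on the path of $X$ in $\widehat t_{T_v}$.
Let $S'$ be the set of all features tested on the path of $X$ in $\widehat t_{T_w}$.
Then
\[
\bP(S\cap S'\ne\emptyset)\le CL^2K^{-\theta/4}.
\]
\end{lemma}

\begin{proof}
Let $k=\lceil2\kappa^{-1}\log n\rceil\le CL$.
A cell of depth larger than $k$ has probability at most $(1-\kappa)^k\le n^{-2}$,
and each tree has at most $n$ leaves.
So both paths have length at most $k$, except with probability $2/n$.
It is thus enough to fix $X=x$ and to count in $S$ and $S'$ only the tests made at
depths less than $k$. From now on, $|S|\le k$ and $|S'|\le k$.

We generate each random order by giving independent uniform priorities to the features.
The $j$-th \emph{column} is $(X_i^{(j)})_{i\le n}$.
Given $(Z_i,Y_i)_{i\le n}$, all entries of all columns are independent.
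Let $\cF_j$ be the $\sigma$-field generated by $(Z_i,Y_i)_{i\le n}$ and by the columns
and priorities of the features other than $j$. Set
\[
\delta_j=\bP(j\in S\mid\cF_j,T_v).
\]

\emph{Step 1: one column at a time.}
Fix $j$ and let $\xi$ be its column.
Let $f$ and $g$ be the conditional probabilities of $\{j\in S\}$ and $\{j\in S'\}$
given $(\cF_j,T_v,T_w,\xi)$.
The only remaining randomness is in the two priorities of $j$, which are independent.
Hence $\bP(j\in S\cap S')=\bE[fg]$.

The variable $f$ depends only on $(\cF_j,T_v)$ and $(\xi_i)_{i\in T_v}$.
Decompose it as a function of $(\xi_i)_{i\in T_v}$, under the conditional law of $\xi$.
This law is a product of two-point laws with probabilities at least $\kappa$,
and the mean of $f$ is $\delta_j$.
Since $g$ depends on $\xi$ only through $(\xi_i)_{i\in T_w}$,
\[
\bE[fg]=\bE\Bigl[g\sum_{A\subset T_v\cap T_w}f_A\Bigr]
\le\bE[g^2]^{1/2}\,
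\bE\Bigl[\sum_{A\subset T_v}\un_{\{A\subset T_w\}}\|f_A\|_2^2\Bigr]^{1/2}.
\]
The norms $\|f_A\|_2$ do not depend on $T_w$.
By \eqref{H2} and \eqref{eq.hyper}, the last expectation is at most
$\bE[\delta_j^{1+\theta}]$.
Moreover $\bE[g^2]\le\bP(j\in S')$ and $\sum_j\bP(j\in S')\le k$.
Summing over $j$ and using the Cauchy--Schwarz inequality,
\begin{equation}\label{eq.step1}
\bP(S\cap S'\ne\emptyset)\le\Bigl(k\sum_j\bE[\delta_j^{1+\theta}]\Bigr)^{1/2}.
\end{equation}

\emph{Step 2: a feature with many twins is unlikely to win at a given cell.}
If $j$ has fewer than $K$ $m$-twins, then $\delta_j=0$.
Otherwise, consider a cell $\nu$ of depth less than $k$ whose definition does not
involve $j$.
Say that $j$ \emph{wins at} $\nu$ if $\Gamma_j(\nu)>-\infty$ and CART would prefer
$j$ to every other feature at $\nu$. Let
\[
w_j(\nu)=\bP(j\text{ wins at }\nu\mid\cF_j,T_v),
\qquad \eta^2=2e^{2/\kappa}kL/K .
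\]
We claim that
\begin{equation}\label{eq.step2}
\bP\bigl(\nu\text{ is admissible and }w_j(\nu)>\eta+CK^{-1/2}\bigr)\le e^{-kL}.
\end{equation}
This is trivial if $\eta\ge1$. So assume $\eta<1$, which implies $K>2k$.

Condition on $(Z_i,Y_i)_{i\le n}$, on $T_v$ and on the columns that define $\nu$.
This fixes the training points in $\nu$, and we may assume that $\nu$ is admissible.
To each remaining feature $i$, attach a key $s_i$.
For a deterministic order, the key is the score $\Gamma_i(\nu)$.
For a random order, it is the pair (score, priority), ordered lexicographically.
Scores take finitely many values, so keys can be viewed as real random variables.
They are independent; let $Q_i$ be the law of $s_i$ and $H(s)=Q_j((s,\infty))$.
For every remaining $i\ne j$,
\[
w_j(\nu)\le H(s_i)+\vartheta ,
\]
where $\vartheta=0$ for a random order, and $\vartheta$ is the largest probability that
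$\Gamma_j(\nu)$ takes a given finite value for a deterministic order.

We first check that $\vartheta\le CK^{-1/2}$.
Let $n_+$ and $n_-$ be the class counts in $\nu$, so that $n_++n_-\ge K$.
We may assume $n_+\ge n_-\ge1$.
Let $u_+$ and $u_-$ count the points of each class with $X^{(j)}=1$.
A finite score is a fixed positive multiple of
\[
\frac{(u_+n_--u_-n_+)^2}{(u_++u_-)(n_++n_--u_+-u_-)} .
\]
Given $u_-$, equating this ratio to some $c\ge0$ gives a quadratic equation in $u_+$
with leading coefficient $n_-^2+c>0$. It has at most two solutions.
The variable $u_+$ is independent of $u_-$, and is a sum of $n_+\ge K/2$ independent
Bernoulli variables with parameters in $[\kappa,1-\kappa]$.
By Fourier inversion, each of its atoms has probability at most
\[
\frac1{2\pi}\int_{-\pi}^{\pi}e^{-n_+\kappa(1-\kappa)(1-\cos t)}\,dt\le CK^{-1/2}.
\]

Now let $B=\{s:H(s)\le\eta\}$. By the definition of a quantile, $Q_j(B)\ge\eta$.
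Let $i$ be a remaining $m$-twin of $j$.
On the at most $m$ training points of $\nu$, the likelihood ratio of column $j$ with
respect to column $i$ has second moment
\[
\prod_{l\in T_v:\,X_l\in\nu}
\Bigl(1+\frac{(\pi_j(Z_l)-\pi_i(Z_l))^2}{\pi_i(Z_l)(1-\pi_i(Z_l))}\Bigr)
\le e^{2/\kappa}.
\]
Both keys are the same function of the corresponding column and priority.
So the Cauchy--Schwarz inequality gives
$Q_i(B)\ge e^{-2/\kappa}Q_j(B)^2\ge2kL/K$.
At least $K-k\ge K/2$ twins of $j$ remain.
The probability that none of their keys lies in $B$ is at most
$(1-2kL/K)^{K/2}\le e^{-kL}$. This proves \eqref{eq.step2}.

\emph{Step 3: the path.}
Grow a tree on $T_v$ after deleting feature $j$.
The path of $x$ in this tree, including its leaf, is $(\cF_j,T_v)$-measurable.
Since CART is greedy, the path of $x$ in $\widehat t_{T_v}$ follows it until $j$ wins.
So $j\in S$ implies that $j$ wins at one of its admissible nodes of depth less than $k$.
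There are at most $k$ such nodes, and $\delta_j$ is at most the sum of $w_j(\nu)$ over them.

There are at most $(2d)^k$ pairs $(j,\nu)$ with $\nu$ of depth less than $k$.
Let $\delta=k(\eta+CK^{-1/2})\le CL^2K^{-1/2}$. By \eqref{eq.step2},
\[
\sum_j\bP(\delta_j>\delta)\le(2d)^ke^{-kL}\le1/n .
\]
Since $\sum_j\bE[\delta_j]=\bE|S|\le k$, we obtain
\[
\sum_j\bE[\delta_j^{1+\theta}]\le k\delta^\theta+1/n\le CL^3K^{-\theta/2}.
\]
Together with \eqref{eq.step1}, this proves the lemma.
\end{proof}

We can now prove Theorem~\ref{thm.jury}.
Condition on $(\cD,W)$. The trees are fixed, the features of $X$ in $I_K$ are fixed,
and the others are independent.
Call a tuple of leaves $(\nu_1,\dots,\nu_V)$, one from each tree, \emph{separated} if
no feature outside $I_K$ appears in the definition of two of them.
For a separated tuple,
\[
\bP\Bigl(X\in\bigcap_v\nu_v\Bigm|\cD,W\Bigr)=\prod_v\bP(X\in\nu_v\mid\cD,W).
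\]
So the joint law of the $V$ leaves of $X$ and the product of its marginals agree on all
separated tuples.
Their total variation distance is therefore at most the conditional probability that
the leaves of $X$ are not separated.
The same bound holds for the votes, since $h_v(X)$ is a function of the $v$-th leaf.
Take expectations, and apply Lemma~\ref{lem.chaos} with $m=n$ to each pair of trees.
\qed

\section{Proof of Theorem~\ref{thm.oracle}}\label{app.oracle}

For a value $w=(z,u)$ of $W$, set
\[
e_w(f)=\bP(f(X)\ne y^*(z)\mid W=w),\qquad c_w=\bP(W=w)\,|\bE[Y\mid Z=z]| .
\]
Since $X$ and $Y$ are independent given $Z$, we have $\lZ(f)=\sum_wc_we_w(f)$.
Also $c_w\ge\omega':=\omega\kappa^{|I_K|}$, so $e_w(f)\le\lZ(f)/\omega'$.

If $\fag(X)\ne y^*(Z)$, then at least $r$ voters differ from $y^*(Z)$.
By Theorem~\ref{thm.jury}, and because $c_w\le\bP(W=w)$,
\begin{equation}\label{eq.power}
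\begin{split}
\bE[\lZ(\fag)]
&\le\bE\Bigl[\sum_wc_w\sum_{\substack{B\subset\{1,\dots,V\}\\|B|=r}}
\prod_{v\in B}e_w(\fho{T_v})\Bigr]+\Delta\\
&\le\Bigl(\frac4{\omega'}\Bigr)^r\bE\bigl[\lZ(\fho{T_1})^r\bigr]+\Delta .
\end{split}
\end{equation}
The last step uses $\binom Vr\le4^r$, H\"older's inequality, and the fact that the
hold-out classifiers have the same law.

The rest is the classical analysis of the hold-out \citep[Section~8.5]{Mas}.
For a fixed $f$, the variable $\zeta_f=\un_{\{f(X)\ne Y\}}-\un_{\{y^*(Z)\ne Y\}}$ has
mean $\lZ(f)$, and
\[
\bE[\zeta_f^2]=\bP(f(X)\ne y^*(Z))\le\lZ(f)/\omega .
\]
Let $\bar\zeta_f$ be its average over the $p$ validation points.
By Bernstein's inequality, with probability at least $1-2e^{-u}$,
\[
|\bar\zeta_f-\lZ(f)|\le\sqrt{\frac{2u\lZ(f)}{\omega p}}+\frac{2u}{3p}
\le\frac{\lZ(f)}2+\frac{2u}{\omega p}.
\]
Condition on the training sample and the tie-breaking order.
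Apply this bound to the at most $n$ classifiers $G_\alpha(D_n^{T_1})$, with
$u=(r+2)\log n\le3V\log n$.
The hold-out minimizes $\bar\zeta_f$ among them.
So, with probability at least $1-n^{-r}$,
\[
\lZ(\fho{T_1})\le3\inf_\alpha\lZ(G_\alpha(D_n^{T_1}))+\frac{24V\log n}{\omega p}.
\]
On the remaining event, use $\lZ\le1$ and $n^{-r}\le(2V\log n/(\omega p))^r$.
Inserting this in \eqref{eq.power} proves the theorem.
\qed

\section{Proof of Theorem~\ref{thm.rates}}\label{app.rates}

We start with a standard bound on pruning, in the spirit of \citet{Nob}.

\begin{lemma}\label{lem.prune}
With probability at least $1-2/n$, the following holds for every $N$ and every
classifier $f$ that is constant on the leaves of a pruned subtree of $\widehat t_{T_v}$
with $N$ leaves:
\[
\inf_\alpha R(G_\alpha(D_n^{T_v}))\le R(\fho{T_v})
\le R(f)+4\sqrt{\frac{NL}{n-p}}+2\sqrt{\frac Lp}.
\]
\end{lemma}

\begin{proof}
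There are at most $(8d)^N$ labelled trees with $N$ leaves.
By Hoeffding's inequality and a union bound, with probability at least $1-1/n$,
every such tree $g$ satisfies, for all $N$ and $\alpha>0$,
\[
|\Rh_{T_v}(g)-R(g)|\le\sqrt{\frac{3NL}{n-p}}\le\alpha N+\frac{L}{\alpha(n-p)} .
\]
Apply this to $G_\alpha(D_n^{T_v})$ and to $f$, and use the definition of $G_\alpha$. We get
\[
R(G_\alpha(D_n^{T_v}))\le R(f)+2\alpha N+\frac{2L}{\alpha(n-p)} .
\]
Take $\alpha^2=L/(N(n-p))$.
Finally, with probability at least $1-1/n$, the validation errors of the at most $n$
candidates are all within $\sqrt{L/p}$ of their risks.
\end{proof}

\paragraph{Lower bound}
Consider a tree with at most $n$ leaves.
Let $\nu$ be a leaf of depth $l$, and let $M$ be the sum of the $l$ values that define it.
Since $(1+\mu)/(1-\mu)\le3$,
\[
\bP(X\in\nu\mid Y=\pm1)
=2^{-l}(1-\mu^2)^{l/2}\Bigl(\frac{1+\mu}{1-\mu}\Bigr)^{\pm M/2}
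\ge2^{-l}(1-\mu^2)^{l/2}3^{-|M|/2}.
\]
Let $k=\lceil\log_2n\rceil+1$.
Under the uniform law on $\{-1,1\}^d$, the leaves deeper than $k$ have total mass at
most $1/4$.
Under the same law, the sum of the values read along the path, stopped at depth $k$, has
second moment at most $k$.
By Chebyshev's inequality, the leaves with $l\le k$ and $|M|\le2\sqrt k$ therefore have
$\sum2^{-l}\ge1/2$.
Any classifier $f$ built on this tree satisfies
\[
R(f)\ge\frac12\sum_\nu\min_{y}\bP(X\in\nu\mid Y=y)
\ge\frac14(1-\mu^2)^{k/2}3^{-\sqrt k}=n^{-\lambda-o(1)} .
\]

\paragraph{Upper bound}
Now let $k=\lfloor(1-4\mu)\log_2n\rfloor$.
Since $\log_2(1-\mu)\ge-2\mu$, every cell $\nu$ of depth $k$ and every label $y$ satisfy
\[
\bP(X\in\nu,Y=y)\ge\frac12\Bigl(\frac{1-\mu}2\Bigr)^k\ge\frac12n^{-1+2\mu}.
\]
There are $e^{O(\log^2n)}$ pairs $(\nu,y)$.
With probability $1-O(1/n)$, each of them contains a training point.
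Then CART splits every node of depth less than $k$, so $\widehat t_{T_1}$ has a pruned
subtree that is complete of depth $k$.

Label each leaf of this subtree by the majority of the $k$ values read.
Given $Y$, these values are independent with mean $\mu Y$.
By Chernoff's bound, the resulting classifier has risk at most $(1-\mu^2)^{k/2}$.
Apply Lemma~\ref{lem.prune} with $N=2^k\le n^{1-4\mu}$.
As $\lambda\le\mu^2\le2\mu$, with probability $1-O(1/n)$,
\[
\inf_\alpha R(G_\alpha(D_n^{T_1}))\le(1-\mu^2)^{k/2}+n^{-2\mu+o(1)}
=n^{-(1-4\mu)\lambda+o(1)} .
\]
We conclude by Theorem~\ref{thm.oracle}, with $Z=Y$, $\lZ=R$, $\omega=1/2$, $K=n-1$ and
$I_K=\emptyset$.
\qed

\section{Proofs of the exact asymptotics}\label{app.exact}

\subsection{Proof of Theorem~\ref{thm.exact}}

For a small $c>0$, the first $\lfloor n^c\rfloor$ features have strength at least $\mu_1/2$.
Their majority has vanishing risk, so $R(f^*)\to0$.

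Write $\Lambda=\log_2n$. Fix $0<\eps<(1-\rho)/2$ and set
\begin{align*}
k_1&=\lfloor(\rho-\eps)_+\Lambda\rfloor, & k_2&=\lceil(\rho+\eps)\Lambda\rceil,\\
k_3&=\lfloor(1-\eps)\Lambda\rfloor, & k_4&=\lceil(1+\eps)\Lambda\rceil .
\end{align*}
The notation $o(1)$ refers to $n\to\infty$ with $\eps$ fixed.
In terms such as $O(\sqrt\eps)$, the constant depends only on $\sigma$, $b$ and $V$.

We use two elementary facts.
First, in a tree with at most $n$ leaves,
\begin{equation}\label{eq.depth}
\bP(\text{the path of $X$ is longer than }k_4)
\le n\Bigl(\frac{1+\mu_1}2\Bigr)^{k_4}=o(1).
\end{equation}
Second, in a fixed complete tree, let $j_l$ be the feature tested at depth $l$ on the
path of $X$.
Given $Y$ and the values read earlier, $X^{(j_l)}$ has mean $\mu_{j_l}Y$.
Let $c_l$ be determined by those earlier values, with $|c_l|\le\gamma_l$ for constants
$\gamma_l$. Separating the martingale part from the drift gives
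\begin{equation}\label{eq.mart}
\Bigl\|\sum_lc_lX^{(j_l)}\Bigr\|_2
\le\Bigl(\sum_l\gamma_l^2\Bigr)^{1/2}+\mu_1\sum_l\gamma_l .
\end{equation}

\paragraph{Step 1: lower bound for all trees}
Let $f\in\bT_n$. Cut its tree at depth $k_4$ and extend the shorter branches with unused
features.
By \eqref{eq.depth}, up to an error $o(1)$ in the risk, we may assume that the tree is
complete of depth $k_4$.

Write $X^{(j)}=s_j\widetilde X^{(j)}$, where $(\widetilde X,Y)$ follows \eqref{NB} with
all strengths equal to $\mu_1$, and the $s_j$ are independent signs with means
$\mu_j/\mu_1$, independent of $(\widetilde X,Y)$.
Given $(s_j)$, the prediction is a function of the $k_4$ successive values of
$\widetilde X$ read along the path.
Given $Y$, these are independent signs $B_l$ with mean $\mu_1Y$.
The best function of them is $\sign(b+\artanh(\mu_1)\sum_lB_l)$.
By the central limit theorem, its risk tends to $J_1$ with $\sigma$ replaced by
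$\sigma\sqrt{1+\eps}$.
Letting $\eps\to0$ gives $\liminf\inf_{f\in\bT_n}R(f)\ge J_1$.

\paragraph{Step 2: the splits chosen by CART}
Since $\Lambda\mu_1=O(\sqrt\Lambda)$, uniformly over labels $y$ and cells $\nu$ of depth
$l\le k_3$,
\begin{equation}\label{eq.cell}
\bP(X\in\nu,Y=y)=\bP(Y=y)\,2^{-l}\prod_{j\text{ defining }\nu}(1\pm\mu_j)=2^{-l}n^{o(1)}.
\end{equation}
There are $e^{O(\log^2n)}$ pairs $(\nu,y)$.
By Bernstein's inequality, with probability $1-o(1)$, their empirical frequencies in all
$V$ training samples have relative error at most $n^{o(1)}(2^l/n)^{1/2}$.
This bound is at most $n^{-\eps/2+o(1)}$. We work on this event.
Every node of depth $l<k_3$ is then split, and has size $2^{-l}n^{1+o(1)}$.

Consider such a node $\nu$, and let $\beta=\bE[Y\mid X\in\nu]$.
By \eqref{eq.cell}, $1-\beta^2\ge n^{-o(1)}$.
Given $X\in\nu$, an unused feature $j$ has covariance $\mu_j(1-\beta^2)$ with $Y$, and
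variance $1-\beta^2\mu_j^2\ge3/4$. Therefore
\[
\bigl|\Gamma_j(\nu)^{1/2}-\psi(\mu_j)\bigr|\le n^{o(1)}(2^l/n)^{1/2},
\qquad\text{where}\quad\psi(u)=\frac{(1-\beta^2)u}{\sqrt{1-\beta^2u^2}} .
\]
As $\psi'\ge1-\beta^2$, the feature $j$ chosen at $\nu$ satisfies
\begin{equation}\label{eq.choice}
\mu_j\ge\max_{i\text{ unused}}\mu_i-n^{o(1)}(2^l/n)^{1/2}.
\end{equation}
The maximum is at least $\mu_{l+1}\ge\mu_1-\Lambda n^{-a+o(1)}$.
Hence, for some $c>0$ and all large $n$,
\begin{equation}\label{eq.top}
\text{every feature tested at a depth }l<k_3\text{ has }\mu_1-n^{-c}\le\mu_j\le\mu_1 .
\end{equation}

\paragraph{Step 3: common splits and disjoint splits}
If $l<k_1$, then $a<1/2$ and the error in \eqref{eq.choice} is at most
$n^{-a-\eps/2+o(1)}$.
By \eqref{WF}, this is smaller than $\mu_{l+1}-\mu_{l+2}$.
By induction on $l$, every node of depth $l<k_1$ of every tree tests feature $l+1$.

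Next, let $m=n^{1-\rho-\eps/2}$ and $K=\lfloor n^{c'}\rfloor$, where $0<c'<\eps/4$ is
small enough that $K<d$.
Nodes of depth $l\in[k_2,k_3)$ have size between $K$ and $m$.
Since $1-\rho\le2a$, we have $m^{-1/2}\ge n^{-a+\eps/4}$.
By \eqref{WF}, features whose indices differ by at most $K$ are $m$-twins.
So every feature has at least $K$ $m$-twins, and Lemma~\ref{lem.chaos} applies with
either kind of tie-breaking.

Call \emph{collision} the event that a feature tested at a depth in $[k_2,k_3)$ on one of
the $V$ paths of $X$ is also tested on another path.
By Lemma~\ref{lem.chaos} and Markov's inequality, there is an event $\Omega_n$,
determined by $\cD$ and of probability $1-o(1)$, on which Step~2 holds, the bound of
Lemma~\ref{lem.prune} holds for every $v$, and $\bP(\text{collision}\mid\cD)=o(1)$.
From now on we fix $\cD\in\Omega_n$. Probabilities refer to the test point, and all
estimates are uniform over $\Omega_n$.

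\paragraph{Step 4: the sums along the paths}
Let $j_{v,l}$ be the feature tested at depth $l$ on the path of $X$ in $\widehat t_{T_v}$.
Define
\[
M_v=\Lambda^{-1/2}\sum_{l<k_3}X^{(j_{v,l})},
\qquad\text{and write}\qquad YM_v=U_0+E_v+U_v ,
\]
where the three terms collect the depths in $[0,k_1)$, $[k_1,k_2)$ and $[k_2,k_3)$.
By Step~3, $U_0$ does not depend on $v$.
By \eqref{eq.mart}, $\|E_v\|_2=O(\sqrt\eps)+o(1)$.

Given $Y$, reveal the features of $X$ in three stages.
First reveal features $1,\dots,k_1$.
Then reveal those tested at depths in $[k_1,k_2)$ on all the paths.
Finally, one path after another, reveal those tested at depths in $[k_2,k_3)$.
Record the signs $YX^{(j)}$ met in the first and third stages.
If a feature met in the third stage has already been revealed, record instead an
independent sign with mean $\mu_1$.
This happens only in case of a collision, so with probability $o(1)$.

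By \eqref{eq.top}, each recorded sign has conditional mean within $n^{-c}$ of $\mu_1$,
given everything revealed before it.
The recorded signs can thus be coupled with independent signs of mean $\mu_1$, with
failure probability at most $V\Lambda n^{-c}$.
By the central limit theorem, given $Y$, the vector $(U_0,U_1,\dots,U_V)$ converges in
law to a vector with independent coordinates. Their laws are
\[
\mathcal N(\sigma r_0,r_0)\ \text{ for }U_0
\qquad\text{and}\qquad
\mathcal N(\sigma r_1,r_1)\ \text{ for }U_1,\dots,U_V,
\]
where $r_0=(\rho-\eps)_+$ and $r_1=1-\rho-2\eps$.
The same coupling along a single path shows that, given $Y$, the variable $YM_v$
converges in law to $\mathcal N(\sigma(1-\eps),1-\eps)$.

\paragraph{Step 5: the classifier selected by the hold-out}
Let $g_v=\sign(b+\sigma M_v)$. We show that
\begin{equation}\label{eq.agree}
\bP\bigl(\fho{T_v}(X)\ne g_v(X)\bigr)\le O(\eps^{1/4})+o(1).
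\end{equation}
The classifier $g_v$ is constant on the leaves of a pruned subtree with
$2^{k_3}\le n^{1-\eps}$ leaves.
By Lemma~\ref{lem.prune}, $R(\fho{T_v})\le R(g_v)+o(1)$.

As in Step~1, cut and extend $\widehat t_{T_v}$ into a complete tree of depth $k_4$.
Its first $k_3$ levels are unchanged, and we keep the notation $j_{v,l}$ for its tests.
By \eqref{eq.depth}, some classifier $h$ that is constant on its leaves agrees with
$\fho{T_v}$ with probability $1-o(1)$.
By Bayes' formula, the conditional mean of $Y$ given the leaf of $X$ is $\tanh(b+H)$, where
\[
H=\sum_{l<k_4}\artanh(\mu_{j_{v,l}})\,X^{(j_{v,l})}.
\]
In $H-\sigma M_v$, the coefficients at depths $l<k_3$ are $o(\Lambda^{-1/2})$ by
\eqref{eq.top}.
The other coefficients are $O(\Lambda^{-1/2})$, and there are at most $2\eps\Lambda+2$ of them.
By \eqref{eq.mart}, $\|H-\sigma M_v\|_2=O(\sqrt\eps)+o(1)$.
Since $\tanh$ is $1$-Lipschitz,
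\begin{align*}
o(1)\ge R(h)-R(g_v)&=\bE\bigl[\tanh(b+H)\,g_v\,\un_{\{h\ne g_v\}}\bigr]\\
&\ge\bE\bigl[\tanh|b+\sigma M_v|\;\un_{\{h\ne g_v\}}\bigr]-O(\sqrt\eps)-o(1).
\end{align*}
It follows that
\[
\bP(h\ne g_v)\le\bP\bigl(|b+\sigma M_v|\le\eps^{1/4}\bigr)
+\frac{O(\sqrt\eps)+o(1)}{\tanh(\eps^{1/4})}.
\]
By the last sentence of Step~4, the first term is $O(\eps^{1/4})+o(1)$.
This proves \eqref{eq.agree}.

\paragraph{Step 6: conclusion}
By \eqref{eq.agree}, and because $\bP(b+\sigma M_v=0)=o(1)$,
\[
\Bigl|R(\fag)-\bP\Bigl(\frac{bY}\sigma+\med(YM_1,\dots,YM_V)<0\Bigr)\Bigr|
\le O(\eps^{1/4})+o(1).
\]
Let $n\to\infty$ and then $\eps\to0$.
By Step~4, the law of $(YM_v)_{v\le V}$ given $Y$ approaches, in the Prokhorov metric,
that of $(\sigma+\sqrt\rho N_0+\sqrt{1-\rho}N_v)_{v\le V}$.
The median of this last vector has no atom, so the probability above approaches $J_V$.
Since $R(\fag)$ does not depend on $\eps$, and $\bP(\Omega_n)\to1$ for each $\eps$,
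we get $R(\fag)\to J_V$ in probability.

The case $V=1$ is the statement on the hold-out.
As $\fho{T_1}\in\bT_n$, it also gives the upper bound matching Step~1.
\qed

\subsection{Proof of Corollary~\ref{cor.main}}

Risks are bounded, so convergence in probability implies convergence of expectations.
Since $\fcv\in\bT_n$, we have $\liminf\bE[R(\fcv)]\ge J_1$.

(i) Let $B_V(e)$ be the probability that a binomial variable with parameters $(V,e)$
exceeds $V/2$. Conditioning on the first $V$ trials gives, for odd $V$,
\[
B_V(e)-B_{V+2}(e)=\binom{V}{(V-1)/2}\bigl(e(1-e)\bigr)^{(V+1)/2}(1-2e).
\]
Hence $\varphi(u)=(B_V-B_{V+2})\bigl(\Phi(-u/\sqrt{1-\rho})\bigr)$ is an odd function,
positive for $u>0$. By \eqref{eq.J},
\[
J_V-J_{V+2}=\bE\bigl[\varphi(\sigma+bY/\sigma+\sqrt\rho N_0)\bigr].
\]
If $|b|<\sigma^2$, then $\sigma+bY/\sigma>0$. This settles the case $\rho=0$.
For $\rho>0$, a normal density with positive mean is larger at $u>0$ than at $-u$,
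so the expectation is again positive.

(ii) Here $\rho=0$, $J_1=\Phi(-\sigma)$ and $J_V=B_V(J_1)$.
Choose $\sigma$ so small that $J_1\ge1/2-\eps$.
As $J_1<1/2$, we have $J_V\to0$ when $V\to\infty$.

(iii) Here $\rho=0$. Take $b>\sigma^2$.
The median in \eqref{eq.J} tends to $0$ as $V\to\infty$, so $J_V\to\bP(Y=-1)$.
On the other hand, $J_1>0$ and
\[
\frac{J_1}{\bP(Y=-1)}
=\Phi\Bigl(\frac b\sigma-\sigma\Bigr)+e^{2b}\,\Phi\Bigl(-\frac b\sigma-\sigma\Bigr)
\ \xrightarrow[b\downarrow\sigma^2]{}\ \frac12+e^{2\sigma^2}\Phi(-2\sigma).
\]
The last term is at most $1/(2\sigma\sqrt{2\pi})$.
It remains to choose $\sigma$ large, then $b$ close to $\sigma^2$, then $V$ large.
\qed

\end{document}
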